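# Shot noise can carry the quantum natural gradient off a barren plateau

Claude

*Autonomous unpublished manuscript*

## Abstract

With polynomially many shots, gradient descent on a barren plateau is indistinguishable from a random walk, and the quantum natural gradient (QNG) has been expected to fare no better. We ask where the random walk of QNG goes. The answer depends on the off-diagonal blocks of the metric. Block-diagonal QNG stays on the plateau for every layered circuit. Full QNG need not. We give a depth-three circuit with exponentially concentrated loss outcomes on which damped QNG, started uniformly at random, gets within any fixed error of the global minimum in $O(\sqrt n\log^2 n)$ iterations. It uses one shot per loss evaluation and polynomially many shots in total. Shot noise causes the escape: the same optimizer fails with exact gradients, and it fails if the SWAP test is replaced by the more precise Loschmidt echo test. The escape also occurs for Pauli rotations with a single-qubit observable and, in a modified circuit, without damping.

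## I. Introduction

Anyone who has tried to train a circuit on a barren plateau [1,2] has watched its parameters wander. Aghaei Saem, Tafreshi, Holmes and Thanasilp [3] made this observation precise. When outcome probabilities concentrate exponentially, polynomially many outcomes are indistinguishable from samples of a fixed distribution, and gradient descent becomes a random walk. They expect a similar conclusion for the quantum natural gradient (QNG) [4], but leave it unproved because parts of the metric can still be estimated efficiently.

This expectation is widely shared [2,5]. It is supported by results on gradient-free methods [6], on optimization with restricted queries [7,8], and on the empirical Fisher matrix [9]. However, concentration is a statement about a distribution over parameters. To use it at a late iteration, one must know that the iterate still has that distribution, and a walk whose steps are shaped by a metric need not remain uniform. We therefore ask:

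*If the gradient estimates are pure noise but the metric is measurable, does the random walk stay on the plateau?*

We answer this for both standard forms of QNG. With the block-diagonal metric, which is the form described in Ref. [3], the walk always stays (Theorem 1). With the full metric, it can leave the plateau and solve the problem with polynomial resources (Theorem 2). Thus the outcome probabilities of the loss do not determine whether QNG trains (Corollary 1). To our knowledge, this is the first proof that QNG can escape a barren plateau from uniform initialization with polynomially many shots.

The mechanism has precedents. Noise tangent to a curved surface produces a drift along its mean curvature [10]. Menon, Stromme and Vacher [11] study this drift as an implicit regularizer for isometric group actions, and gradient noise is known to attract classical networks to simpler subnetworks [12]. For QNG, Chen [13] notes that damping turns shot noise in redundant directions into a drift of the parameters representing a state. Shot noise is also known to help at saddle points [14]. What we add is that the amplified noise can move the physical state steadily across an exponentially flat landscape. We prove this for the discrete, finite-shot algorithm.

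## II. Framework

Let $|\psi(\theta)\rangle$ be an $n$-qubit state with parameters $\theta\in(\mathbb R/2\pi\mathbb Z)^p$. The initial point $\theta_0$ is always uniform. A circuit is *layered* if it alternates fixed unitaries with layers of commuting rotations, and each parameter occurs in one layer only. The Fubini–Study metric is

$$g_{jk}=\mathrm{Re}\big[\langle\partial_j\psi|\partial_k\psi\rangle-\langle\partial_j\psi|\psi\rangle\langle\psi|\partial_k\psi\rangle\big].$$

Let $\xi_t$ be the parameter-shift estimate of the gradient of the loss $\mathcal L$ at $\theta_t$. It uses $N$ fresh shots for each term of the loss at each shifted point. We call these *loss shots*, to distinguish them from the shots spent on the metric.

**Full QNG.** Given a symmetric estimate $\hat g_t$ of $g(\theta_t)$, a learning rate $\eta$ and the usual Tikhonov damping $\lambda$ [15], the update is

$$\theta_{t+1}=\theta_t-\eta\,(\hat g_t+\lambda)^{-1}\xi_t. \tag{1}$$

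**Block-diagonal QNG.** Only the entries of $g$ within a layer are kept. Each block is estimated by measuring that layer's generators on the state entering it [4].

Our two examples each contain $m=\Theta(n)$ triples of angles $(a_i,b_i,c_i)$. Both are governed by

$$w_i=\sin a_i\sin b_i,\qquad F(\theta)=\prod_{i=1}^m(1-w_i^2),\qquad \mathbb E_\theta F=(3/4)^m. \tag{2}$$

**The Givens model.** Take $m$ groups of three qubits, each in $|100\rangle$. In group $i$, apply Givens rotations by $a_i$, $b_i$ and $c_i$ to the pairs $(1,2)$, $(2,3)$ and $(1,2)$, in that order. This is the three-mode orthogonal layer of Ref. [16]. The probability that all the third qubits are in $|0\rangle$ is $F$. We minimize $\mathcal L=1-F$, estimated by a SWAP test against $|0\rangle^{\otimes m}$, as in a quantum autoencoder [17].

**The star model.** Write $R_P(x)=e^{-ixP/2}$. On qubits $0,1,\dots,m$, prepare

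$$|\psi\rangle=R_{Z_0}(d+\varphi)\prod_{i=1}^m R_{Y_i}(c_i)R_{Z_0Z_i}(b_i)R_{Y_i}(a_i)\,|+\rangle|0\rangle^{\otimes m}.$$

The angle $d$ is trainable, while $\varphi$ is fixed and unknown. We minimize $\mathcal L=\langle X_0+Y_0\rangle/\sqrt2$, measured term by term. The Bloch vector of qubit $0$ has length $\sqrt F$, so every measurement of that qubit is exponentially concentrated.

## III. Exponential concentration along the trajectory

Suppose the loss is estimated with POVMs $\mathcal M^{(i)}$ whose outcome distributions are $\mathbb P^{(i)}_\theta$.

**Definition 1 (Concentration of the loss outcomes).** The loss outcomes are $\kappa$-concentrated if there are fixed distributions $\mathbb Q^{(i)}$ such that

$$\mathbb E_\theta\,\mathrm{TV}\big(\mathbb P^{(i)}_\theta,\mathbb Q^{(i)}\big)\le\kappa\quad\text{for all }i,$$

where $\theta$ is uniform and TV is the total variation distance.

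Ref. [3] assumes $\Pr(|p_k-\mu_k|\ge x)\le\beta/x^2$ for each outcome probability $p_k$. Integrating this tail gives $\kappa\le\max_i|\mathcal M^{(i)}|\sqrt\beta$, so $\kappa$ is exponentially small in their setting. Both of our models satisfy their assumption with two-outcome POVMs and $\beta=(3/4)^m$.

**Theorem 1 (Block-diagonal QNG stays, informal).** Consider any layered circuit with $\kappa$-concentrated loss outcomes. After $S$ loss shots, the iterate of block-diagonal QNG is within total variation distance $S\kappa$ of uniform. This holds for every learning rate, every damping and every shot budget for the metric.

The block of a layer depends only on earlier layers. Once the noise is fixed, the update is therefore a shear of the parameter torus, and shears preserve volume. Inverting the full metric destroys this structure.

**Theorem 2 (Full QNG escapes, informal).** Fix $\epsilon,\delta\in(0,1/2)$ and any $N\le\mathrm{poly}(n)$, including $N=1$. In both models there are $\eta,\lambda\ge1/\mathrm{poly}(n)$ such that full QNG reaches $F\ge1-\epsilon$ with probability at least $1-\delta$. It takes $O(\sqrt n\log^2n)$ iterations and polynomially many shots, counting those for the metric.

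In the Givens model this means $\mathcal L\le\epsilon$. In the star model the loss becomes a sinusoid in $d$ of amplitude at least $\sqrt{1-\epsilon}$. One line search in $d$ then brings it within $2\epsilon$ of its global minimum.

To see why this happens, note that $\lambda(g+\lambda)^{-1}$ approaches the projector onto $\ker g$ as $\lambda\to0$. The true gradient has no component in this kernel, but the shot noise does. Each step is thus a random move in a direction that leaves the state unchanged to first order. In the $(a_i,b_i)$ plane, it is tangent to a level curve of $w_i$.

The lines $w_i=0$ cut that plane into squares. Inside each square, the sets $\{|w_i|\ge\text{const}\}$ are convex, because $\log|\sin x|$ is concave between its zeros. A short step along a tangent leaves a convex set *whichever way it points*. The steps have essentially zero mean, yet they steadily decrease $|w_i|$ and so increase $F$.

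**Corollary 1 (Loss statistics do not decide trainability, informal).** There are two layered circuits with identical loss outcome probabilities at every $\theta$, such that full QNG with the exact metric trains one with polynomially many loss shots and needs exponentially many for the other.

For the Givens model with polynomial resources, our results are as follows. Formal statements and proofs are in Appendices B–D.

| Optimizer | Gradient estimate | Outcome |
|---|---|---|
| Gradient descent | SWAP or echo test | stays on the plateau |
| Block-diagonal QNG | SWAP or echo test | stays on the plateau |
| Full QNG, $\eta/\lambda\le\mathrm{poly}(n)$ | exact | stays on the plateau |
| Full QNG | echo test | never moves |
| Full QNG | SWAP test | reaches $\mathcal L\le\epsilon$ |

## IV. Practical guidelines

The test of Ref. [3] concerns one iteration. For a whole training run, our results suggest three further steps.

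1. List the quantities used by the optimizer that do not concentrate, such as entries of the metric.
2. Replace all loss outcomes by samples from their fixed distributions, and keep everything else. We call this the *blind run*.
3. Check whether the blind run keeps the parameters uniform once those samples are fixed. If so, the proof of Theorem 1 applies. If not, concentration at initialization does not settle the matter.

*Subtlety regarding the estimator.* Ref. [3] compares the SWAP test with the Loschmidt echo test, and expects that changing between them will not relieve concentration. In the Givens model this change decides whether training succeeds. The echo test has the smaller variance, $F(1-F)$ rather than $1-F^2$. On the plateau it returns zero every time, so it supplies no noise to amplify.

*Subtlety regarding damping.* QNG is often written with a pseudo-inverse and no damping. This does not restore a general no-go theorem, because the damping can be built into the circuit (Proposition 2).

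*Subtlety regarding what is learned.* Theorem 2 is consistent with the indistinguishability theorem of Ref. [3]. The escape occurs even in the blind run, since the information it uses comes from the metric. For the same reason it can be harmful: if the sign of the Givens loss is reversed, QNG approaches the global maximum. The star model shows how it can help. Its metric is independent of $\varphi$, but the walk reaches a region where the loss measurements reveal the optimal $d$.

## V. Discussion

The two standard forms of QNG can differ exponentially on a barren plateau. The expected no-go result holds for the block-diagonal form on all layered circuits, and it fails for the full form already at depth three.

Our examples are classically simulable, and the Givens optimum can be read off from the circuit. The separation survives when that knowledge is removed. If every angle has an unknown uniform offset, Theorem 2 is unaffected, whereas *every* optimizer that uses only the loss outcomes needs exponentially many shots (Appendix B).

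We do not propose this as a practical training method. Our unoptimized bound on the metric shots is $\tilde O(n^{16.5})$ for $N=1$. We also have not determined whether full QNG can escape on deep scrambling circuits. A proof that it cannot will have to use more than concentration of the loss outcomes.

# Appendix

## Appendix A: Geometry of one triple

Let $R(c)$ be the rotation of the first two coordinates of $\mathbb R^3$ by the angle $c$. Define

$$\mathbf r(a,b,c)=R(c)\,(\cos a,\ \sin a\cos b,\ \sin a\sin b)^{T},\qquad k=(-\sin a\cos b,\ \cos a\sin b,\ \sin a)^{T},$$

and let $J$ be the Jacobian of $\mathbf r$. The third component of $\mathbf r$ is $w=\sin a\sin b$. Its gradient has norm at most $1$, and its Hessian has operator norm $|w|+|\cos a\cos b|\le1$.

**Lemma 1.** We have $Jk=0$ and $|w|\le|k|^2\le2$. If $e\perp k$, then $|Je|\ge|k||e|/\sqrt3$.

*Proof.* Direct calculation gives

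$$J^TJ=\begin{pmatrix}1&0&\cos b\\0&\sin^2a&-w\cos a\\ \cos b&-w\cos a&1-w^2\end{pmatrix}.$$

This matrix annihilates $k$, and its principal $2\times2$ minors sum to $|k|^2$. Its two largest eigenvalues therefore have product $|k|^2$. The trace is at most $3$, so both are at least $|k|^2/3$.

With $x=\sin^2a$ and $y=\sin^2b$, we have $|k|^2=2x+y-2xy$. This lies between $\max(x,y)$ and $2$, and $\max(x,y)\ge|w|$. ∎

**Lemma 2 (Kernel steps contract).** If $|s|\le1$ and $|s||k|\le1/4$, then

$$\big|w\big((a,b,c)+sk\big)\big|\le|w|\Big(1-\tfrac14s^2(1-w^2)\Big).$$

*Proof.* Put $\alpha=-s\sin a\cos b$, $\alpha'=s\cos a\sin b$ and $z=s\cos a\cos b$. Let $r=\sqrt{\alpha^2+\alpha'^2}$. Then

$$r\le\tfrac14,\qquad |z|\le1,\qquad r^2+z^2=s^2(1-w^2).$$

Write $S_x=\sin x/x$, with $S_0=1$. The addition formula gives

$$\sin(a+\alpha)=\sin a\,(\cos\alpha-zS_\alpha),\qquad \sin(b+\alpha')=\sin b\,(\cos\alpha'+zS_{\alpha'}).$$

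Hence $w$ is multiplied by

$$Q=\cos\alpha\cos\alpha'-z\,(S_\alpha\cos\alpha'-S_{\alpha'}\cos\alpha)-z^2S_\alpha S_{\alpha'}.$$

The first term lies in $[1-r^2/2,\,e^{-r^2/2}]$, so it is at most $1-0.49r^2$. Both products in the bracket lie in $[1-r^2/2,1]$, so the middle term has modulus at most $|z|r^2/2\le(r^2+z^2)/16$. Finally, $0.98\le S_\alpha S_{\alpha'}\le1$.

These bounds give $Q\le1-(r^2+z^2)/4$. They also give $Q\ge1-r^2-z^2\ge-1/16$. Since $1-(r^2+z^2)/4\ge47/64$, the upper bound holds for $|Q|$ too. ∎

## Appendix B: Staying on the plateau and escaping from it

Theorem 3 is the formal version of Theorem 1. Theorem 4, together with Appendix C, is the formal version of Theorem 2.

### 1. Triangular optimizers

Split the parameters into ordered groups. An optimizer has a random seed independent of $\theta_0$. Its *record* consists of this seed and all loss outcomes obtained so far.

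**Definition 2.** An optimizer is *triangular* if each iteration $t$ has the following form.

- It takes a fixed number of loss shots. Each uses a POVM $\mathcal M^{(i)}$ at a point $\theta_t+v$, where $i$ and $v$ are functions of the record.
- It adds to group $l$ a function of the record and of groups $1,\dots,l-1$ of $\theta_0,\dots,\theta_t$.

Gradient descent is triangular. So is block-diagonal QNG, with the layers as groups. Indeed, the measurements for block $l$ have a distribution that depends only on earlier layers. Their outcomes can therefore be written as functions of those layers and of fresh uniform variables in the seed. Any damping, pseudo-inversion or momentum within a block is allowed.

If all angles have unknown uniform offsets, let $\theta_0$ be the vector of offsets. Every optimizer that uses only loss outcomes is then triangular with a single group.

**Theorem 3.** Suppose the loss outcomes are $\kappa$-concentrated, and a triangular optimizer takes $S$ loss shots over $T$ iterations. Then each $\theta_t$ with $t\le T$ is within total variation distance $S\kappa$ of uniform. For every measurable set $B$ of uniform measure $\mathrm{vol}(B)$,

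$$\Pr[\theta_t\in B\text{ for some }t\le T]\le(T+1)\,\mathrm{vol}(B)+S\kappa.$$

*Proof.* In the blind run, a shot with $\mathcal M^{(i)}$ returns a fresh sample from $\mathbb Q^{(i)}$. The complete record of this run is independent of $\theta_0$. Condition on that record.

By induction on $t$, group $l$ of $\theta_t$ equals group $l$ of $\theta_0$ plus a function of the earlier groups of $\theta_0$. Such a map preserves the uniform measure, as one sees by integrating over the groups from last to first. Thus every iterate and every queried point of the blind run is uniform, conditionally on the record.

We now use a standard coupling argument. Give the true and blind runs the same seed and initial point. For as long as their records agree, couple their next outcomes maximally. The probability that they first disagree at a given shot is at most the expectation, in the blind run, of $\mathrm{TV}(\mathbb P^{(i)}_{\theta_t+v},\mathbb Q^{(i)})$. The queried point is uniform given $i$, so this expectation is at most $\kappa$.

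The two runs therefore coincide with probability at least $1-S\kappa$. Both claims follow, the second by a union bound in the blind run. ∎

### 2. Escape with the full metric

Suppose that the $p\le4m$ parameters include $m$ disjoint triples. Write $v_{[i]}$ for the part of $v\in\mathbb R^p$ in triple $i$. Let $J_i,k_i,w_i$ be the objects of Appendix A for that triple, and put $\mathbf w=(w_1,\dots,w_m)$.

Fix $\epsilon,\delta\in(0,1/2)$ and $\sigma\in(0,1]$. We assume that the following hold at every $\theta$, with probabilities conditioned on the past.

- **(H1)** $|J_iv_{[i]}|^2\le4\,v^Tgv$ for all $v$ and $i$.
- **(H2)** For each $i$ there is $K_i\in\ker g$ with $(K_i)_{[i]}=k_i$ and $|K_i|\le2$.
- **(H3)** Each component $\xi_j$ is an average of $N$ variables in $[-2,2]$, and all $pN$ variables are independent. Moreover, $|v\cdot\mathbb E\xi|\le2\sqrt{v^Tgv}$ for all $v$.
- **(H4)** If $\|\mathbf w\|^2>\epsilon/4$, then $\mathrm{Var}\,\xi_j\ge\sigma^2/N$ for all $j$.

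For a sufficiently large absolute constant $C$, set

$$\Lambda=C\log\frac{mN}{\epsilon\delta\sigma},\qquad \ell=\frac14\Big(\frac\epsilon m\Big)^{1/4},\qquad \rho=\min\Big\{\ell^2,\frac{\delta}{16m}\Big\},$$

$$T=\Big\lceil\frac{1000\Lambda^2}{\ell^2\sigma^2}\Big\rceil,\qquad h=\frac\ell7\sqrt{\frac N\Lambda}.$$

**Theorem 4.** Assume (H1)–(H4). Take $0<\lambda\le\rho^2/(64mNT^2)$ and $\eta=h\lambda$. Suppose that at each iteration $\|\hat g-g\|\le\lambda^{3/2}$ with conditional probability at least $1-e^{-\Lambda}$. Then, with probability at least $1-\delta$, the update (1) gives $\|\mathbf w(\theta_T)\|^2\le\epsilon$, and hence $F(\theta_T)\ge1-\epsilon$.

*Proof.* We choose $C$ so that $\Lambda\ge1$ and

$$7m^2Ne^{-\Lambda}\le10^{-4}\ell^2\sigma^2,\qquad 7mTe^{-\Lambda}\le\frac\delta4,\qquad \frac{me^{1-\Lambda}}{\rho\ell^4}\le\frac\delta4. \tag{3}$$

Put $\gamma=2\sqrt{\lambda mN}$, so that $T\gamma\le\rho/4$. Let $A=\lambda(g+\lambda)^{-1}$. The step with the exact metric is $D=-hA\xi$, and we write $\hat D$ for the actual step.

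*(1) Steps are short and lie almost in the kernel.* We have $\|A\|\le1$, $AgA\preceq\lambda/4$ and $|\xi|\le4\sqrt m$. By (H1),

$$|J_iD_{[i]}|\le\zeta:=4h\sqrt{\lambda m}\le\tfrac27\ell\gamma. \tag{4}$$

If $\|\hat g-g\|\le\lambda^{3/2}$, the resolvent identity gives $\|\lambda(\hat g+\lambda)^{-1}-A\|\le2\sqrt\lambda$. In that case

$$|\hat D-D|\le2\zeta. \tag{5}$$

By (H3), each coordinate of $A\,\mathbb E\xi$ has modulus at most $\sqrt\lambda\le\sqrt{\Lambda/N}$. The rows of $A$ have norm at most $1$. Hoeffding's inequality therefore shows that a given coordinate of $A(\xi-\mathbb E\xi)$ exceeds $3\sqrt{\Lambda/N}$ in modulus with probability at most $2e^{-\Lambda}$.

Call a step *good* if $\|\hat g-g\|\le\lambda^{3/2}$ and $|D_{[i]}|\le\ell$ for all $i$. Since $4\sqrt3<7$, a step fails to be good with conditional probability at most $7me^{-\Lambda}$.

*(2) Good steps do not undo progress.* Fix a triple and drop its index from $w$, $k$ and $J$. Let $w'$ be the value of $w$ after a good step.

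Suppose first that $|w|\ge\ell^2$, so that $|k|\ge\ell$ by Lemma 1. Write $D_{[i]}=sk+e$ with $e\perp k$. Then $|s||k|\le\ell\le1/4$ and $|s|\le1$. Lemma 1 and Eq. (4) give $|e|\le\sqrt3\zeta/\ell$. The function $w$ is 1-Lipschitz and $\sqrt3\zeta/\ell+2\zeta\le\gamma$, so Lemma 2 and Eq. (5) yield

$$|w'|\le\tilde w+\gamma,\qquad \tilde w:=|w|\big(1-\tfrac14s^2(1-w^2)\big). \tag{6}$$

Suppose instead that $|w|<\ell^2$. Since $w$ is a component of $\mathbf r$, Eq. (4) gives $|\nabla w\cdot D_{[i]}|\le\zeta$. Taylor's theorem and Eq. (5) give $|w'|\le\ell^2+\zeta+\ell^2/2+2\zeta\le2\ell^2+\gamma$.

Combining the two cases, along any run of good steps we have

$$|w_i(\theta_{t'})|\le\max\{|w_i(\theta_t)|,2\ell^2\}+(t'-t)\gamma\qquad(t\le t'\le T). \tag{7}$$

*(3) The walk starts away from $|w_i|=1$.* If $|w_i|>1-2\rho$, then $|\cos a_i|$ and $|\cos b_i|$ are both below $2\sqrt\rho$. For uniform angles this has probability at most $4\rho$. Call the start *good* if $|w_i(\theta_0)|\le1-2\rho$ for all $i$. This fails with probability at most $4m\rho\le\delta/4$.

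*(4) Noise forces contraction.* Let $V(x)=x^2/(1-x^2)$. Consider a time $t<T$ at which the start and all previous steps were good, $|w|\ge\ell^2$, and $\|\mathbf w\|^2>\epsilon/4$. Put $s=k\cdot D_{[i]}/|k|^2$, as in part (2), and $q=s^2/4$.

If the next step is good, then $q\le1/4$ and $\tilde w^2\le w^2(1-q(1-w^2))$. Hence

$$V(\tilde w)\le V(w)\Big(1-\frac{q}{1+qw^2}\Big)\le V(w)\Big(1-\frac{s^2}5\Big).$$

By Eq. (7), the interval $[\tilde w,\tilde w+\gamma]$ lies in $[3\rho/4,\,1-\rho]$. There we have $(\log V)'(x)=2/(x(1-x^2))\le4/\rho$. Eq. (6) now gives

$$V(w')\le e^{1/T}\,V(w)\,(1-s^2/5). \tag{8}$$

It remains to bound $s^2$ from below on average. Extend $k$ by zeros to $\bar k\in\mathbb R^p$, so that $s=-h\,(A\bar k)\cdot\xi/|k|^2$. By (H2) we have $AK_i=K_i$, and so

$$|A\bar k|\ge\frac{K_i\cdot A\bar k}{|K_i|}\ge\frac{|k|^2}{2}.$$

Independence and (H4) imply

$$\mathbb E s^2\ge\mathrm{Var}\,s\ge\frac{h^2\sigma^2}{4N}=\frac{\ell^2\sigma^2}{196\Lambda}.$$

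Whether or not the step is good, $s^2\le|D|^2/\ell^2\le mN/\Lambda$. The first inequality in (3) therefore gives

$$\mathbb E\big[s^2\,\mathbf 1_{\rm good}\big]\ge\frac{\ell^2\sigma^2}{200\Lambda}. \tag{9}$$

*(5) Conclusion.* Define $Y_{i,t}=V(w_i(\theta_t))$ if both of the following hold, and $Y_{i,t}=0$ otherwise:

- the start and the first $t$ steps are good;
- $|w_i|\ge\ell^2$ and $\|\mathbf w\|^2>\epsilon/4$ at all times up to and including $t$.

We have $Y_{i,0}\le1/\rho$. By Eqs. (8) and (9),

$$\mathbb E\,Y_{i,t+1}\le e^{1/T}\Big(1-\frac{\ell^2\sigma^2}{1000\Lambda}\Big)\mathbb E\,Y_{i,t},$$

so $\mathbb E\,Y_{i,T}\le e^{1-\Lambda}/\rho$. A nonzero $Y_{i,T}$ is at least $\ell^4$. By Markov's inequality and (3), with probability at least $1-3\delta/4$ the start is good, all steps are good, and every $Y_{i,T}$ vanishes.

On this event, either $\|\mathbf w\|\le\sqrt\epsilon/2$ at some time, or each $|w_i|$ is below $\ell^2$ at some time. In both cases, Eq. (7) and $T\gamma\le\ell^2$ give

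$$\|\mathbf w(\theta_T)\|\le\tfrac12\sqrt\epsilon+3\ell^2\sqrt m\le\sqrt\epsilon.$$

Finally, $F\ge1-\|\mathbf w\|^2$. ∎

## Appendix C: Further details of the models

We now verify the hypotheses of Theorem 4. In both models the loss is the expectation of an observable of norm $1$. Hence $|v\cdot\nabla\mathcal L|\le2\sqrt{v^Tgv}$, and the unbiased estimators below satisfy (H3).

*The Givens model.* A Givens rotation by $x$ rotates $|10\rangle$ towards $|01\rangle$ by the angle $x$, and fixes $|00\rangle$ and $|11\rangle$. In the basis $|100\rangle,|010\rangle,|001\rangle$, group $i$ is therefore in the real state $\mathbf r(a_i,b_i,c_i)$. This gives Eq. (2) and $g=\bigoplus_iJ_i^TJ_i$. Thus (H1) holds, and (H2) holds with $K_i=\bar k_i$.

In each variable, $F$ has the form $u+u'\cos2\theta_j$. Writing $F_\pm=F(\theta\pm\frac\pi4e_j)$, we obtain

$$\partial_jF=F_+-F_-,\qquad F_++F_-=F(\theta)+F(\theta+\tfrac\pi2e_j)\le F(\theta)+1.$$

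The first identity is the shift rule that we use. A SWAP test returns $\pm1$ with mean $F$, so

$$N\,\mathrm{Var}\,\xi_j=2-F_+^2-F_-^2\ge2-F_+-F_-\ge1-F\ge1-e^{-\|\mathbf w\|^2}.$$

This gives (H4) with $\sigma^2=\epsilon/8$.

*The star model.* Put

$$|\chi_i\rangle=R_Y(c_i)R_Z(b_i)R_Y(a_i)|0\rangle,\qquad |\Xi\rangle=e^{-i(d+\varphi)/2}\bigotimes_i|\chi_i\rangle.$$

Then $|\psi\rangle=(|0\rangle|\Xi\rangle+|1\rangle|\bar\Xi\rangle)/\sqrt2$, where the bar denotes complex conjugation. It follows that $\langle\psi|\partial_v\psi\rangle=0$ and $v^Tgv=\|\partial_v\Xi\|^2$.

The Bloch vector of $\chi_i$, in the order $(Z,X,Y)$, is $\mathbf r(a_i,b_i,c_i)$. Splitting $\partial_v\Xi$ into parts orthogonal and parallel to $\Xi$ gives

$$4\,v^Tgv=\sum_i|J_iv_{[i]}|^2+\Big(v_d+\sum_i(v_{b_i}\cos a_i+v_{c_i}w_i)\Big)^2.$$

This proves (H1). The vector $K_i=\bar k_i-\sin b_i\,e_d$ makes both terms vanish and has $|K_i|^2\le3$, which proves (H2).

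For the measured qubit, $\langle Z_0\rangle=0$ and

$$z:=\langle X_0\rangle+i\langle Y_0\rangle=\langle\Xi|\bar\Xi\rangle=e^{i(d+\varphi)}\prod_j(\cos b_j+i\cos a_j\sin b_j).$$

In particular $|z|^2=F$. Each loss estimate has variance $(2-|z|^2)/(2N)\ge1/(2N)$. The usual shift rule takes half the difference of two independent estimates, so (H4) holds with $\sigma^2=1/4$.

Once $F\ge1-\epsilon$, estimate $z$ to within $\sqrt\epsilon$. This takes $O(\epsilon^{-1}\log(1/\delta))$ shots, with failure probability at most $\delta/4$. Shift $d$ so that the estimate has argument $5\pi/4$. The component of $z$ orthogonal to this direction is at most $\sqrt\epsilon$, and the parallel component is positive. Hence $\mathcal L\le-\sqrt{1-2\epsilon}\le-1+2\epsilon$.

In both models, (H1)–(H4) remain true if the loss changes sign, or if all loss outcomes are replaced by fair coins.

*Estimating the metric.* For Pauli rotations, each entry of $g$ is a fixed linear combination of four overlaps $|\langle\psi(\theta)|\psi(\theta+v)\rangle|^2$ [18]. A Givens rotation is a product of two commuting Pauli rotations, so the chain rule gives the same statement with at most sixteen overlaps.

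Entrywise accuracy $\lambda^{3/2}/p$ suffices for Theorem 4. By Hoeffding's inequality, this costs $O(p^2\lambda^{-3}\Lambda)$ shots per entry. For fixed $\epsilon,\delta$ and polynomial $N$, we have $T=O(\sqrt n\log^2n)$ and may take $\lambda=\tilde\Theta(n^{-4}/N)$. The total cost $O(Tp^4\lambda^{-3}\Lambda+TpN)$ is polynomial. This completes the proof of Theorem 2.

*Triangular optimizers on these models.* The fixed distribution is a fair coin for the SWAP and Pauli measurements. For the echo test, which measures the projector onto $|0\rangle^{\otimes m}$ of the third qubits, it is the outcome "no" with certainty. In all cases $\kappa\le\mathbb E\sqrt F\le(3/4)^{m/2}$. By Markov's inequality and Theorem 3,

$$\Pr\big[F(\theta_t)\ge(3/4)^{m/2}\text{ for some }t\le T\big]\le(S+T+1)(3/4)^{m/2}. \tag{10}$$

*Proof of Corollary 1.* The first circuit is the Givens model. For the second, replace the last Givens rotation of group $i$ by $e^{-ic_iY}$ on a spare qubit in $|0\rangle$. The loss outcome probabilities are unchanged, since $F$ does not depend on $c_i$. The metric becomes $\bigoplus_i\mathrm{diag}(1,\sin^2a_i,1)$. Full QNG with the exact metric is then triangular, and Eq. (10) applies. ∎

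## Appendix D: Removing the noise or the damping

**Proposition 1 (Less noise prevents the escape).**

(a) In either model, run full QNG with exact gradients, the exact metric and $\eta/\lambda\le\mathrm{poly}(n)$. With probability at least $1-e^{-m/32}$, it keeps $F\le(15/16)^{m/8}$ for $e^{\Omega(n)}$ iterations.

(b) In the Givens model, run full QNG with $S$ shots of the echo test. With probability at least $1-S(3/4)^m$, it never moves.

*Proof.* (a) Independently for each $i$, we have $|w_i(\theta_0)|\ge1/2$ with probability at least $1/4$. By Hoeffding's inequality, at least $m/8$ triples have this property, except with probability $e^{-m/32}$.

In the ball of radius $1/4$ about $\theta_0$, these triples have $|w_i|\ge1/4$. This gives the bound on $F$ in the ball. A parameter shift affects at most one triple, so the shift rules give $|\partial_j\mathcal L|\le(15/16)^{m/16-1/2}$ there. Each step has length at most $(\eta/\lambda)|\nabla\mathcal L|$, and leaving the ball takes exponentially many steps.

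(b) Until the first "yes" outcome, every gradient estimate is zero. All shots up to that point are therefore taken at fixed shifts of $\theta_0$. Each returns "yes" with average probability $(3/4)^m$, and a union bound finishes the proof. ∎

**Proposition 2 (Escape without damping).** There is a layered circuit on $O(m)$ qubits, with generators that square to the identity and with exponentially concentrated loss outcomes, for which the pseudo-inverse update $\theta\mapsto\theta-\eta'\hat g^{+}\xi$ reaches $F\ge1-\epsilon$ with the probability and resources of Theorem 2. The loss is then a sinusoid in $d$ of amplitude at least $\sqrt{1-\epsilon}-o(1)$.

*Proof.* Take the star model, with $\eta$ and $\lambda$ as above, and put $\nu=4\lambda/(1+4\lambda)$. Add a flag qubit in $\sqrt{1-\nu}\,|0\rangle+\sqrt\nu\,|1\rangle$, and one spare qubit in $|0\rangle$ for each parameter. Replace each Pauli generator $P_j$ by

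$$|0\rangle\langle0|\otimes P_j+|1\rangle\langle1|\otimes Y'_j,$$

where $Y'_j$ acts on spare qubit $j$.

The two flag branches are orthogonal, and in each branch the state is orthogonal to its derivatives. The new metric is therefore

$$(1-\nu)g+\nu/4=(1-\nu)(g+\lambda).$$

An estimate of it with error at most $(1-\nu)\lambda^{3/2}$ is invertible. It equals $(1-\nu)(\hat g+\lambda)$ for some $\hat g$ with $\|\hat g-g\|\le\lambda^{3/2}$. With $\eta'=(1-\nu)\eta$, the pseudo-inverse update is thus exactly Eq. (1) on every good step. The proof of Theorem 4 uses the actual update only on good steps.

The loss and each outcome probability equal $1-\nu$ times their old values plus a constant. So concentration and (H3) persist, and the amplitude in $d$ is $(1-\nu)\sqrt F$. The proof of (H4) used only $\langle X_0\rangle^2+\langle Y_0\rangle^2\le1$, which still holds. Theorem 4 therefore applies. ∎
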